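\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Yb}{\{0,1\}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\concat}[2]{{#1}^\frown{#2}}

\title{On the Mistake Bound of Computable Online Learners:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hasrati and Ben-David proved that a decidably representable class of finite Littlestone dimension need not have a computable optimal online learner. We give a short, direct proof: contradict every program on three points of its own, add one hypothesis per round, and count. With more rounds, the same proof gives classes of dimension $d$ on which every computable learner can be made to err $2^d-1$ times. We also revisit the condition for optimal computable learning through which the theorem was first obtained. Its necessity follows from compactness alone, while its sufficiency, as stated, is false. Finally, we recover the separation between optimal and anytime optimal computable learning as a corollary.
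\end{abstract}

\section{Introduction}

By a theorem of \citet{littlestone1988}, the best mistake bound for online learning a class is its Littlestone dimension. The learner attaining this bound is a function, and need not be an algorithm. Following work on computable PAC learning \citep{agarwal2020}, \citet{hasrati2023} asked what survives when learners must be computable. Their main theorem (Section~5.3 of their paper) is that the dimension may then be unattainable, even if the class is a decidable family of finite sets.

Their proof, the only one we know of, has several stages. It characterizes the \emph{significant} inputs, on which all optimal learners agree, and shows that the common predictions are computable. It then codes halting computations into a class with five kinds of supports, verifies the dimension, decidability and significant inputs of that class in three further lemmas, and ends with a diagonal argument.

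Our main contribution is a proof of the same theorem that needs none of this analysis (Section~\ref{sec:main}). Each program is contradicted for three rounds on points reserved for it, and each completed round contributes one hypothesis. No point is then labeled $1$ by four hypotheses, so the dimension is at most two, yet every computable learner makes three mistakes. Changing the number of rounds turns this gap into an exponential one (Section~\ref{sec:exp}).

The ingredients have clear precedents. The closest is a lower bound of \citet[Section~3]{kozachinskiy2024} for learners that access a class through a consistent oracle: their adversary always contradicts the learner, supplies one function per round, and bounds the dimension by counting these functions. There the class is built during play and depends on the learner. Reserving a block of the domain for each program appears in \citet[Section~6.1]{hasrati2023} and in \citet[Theorem~10]{dellerose2025}, who also bound the dimension by keeping few functions in each block. Those two classes have no computable learner with a finite mistake bound, but neither can be effectively enumerated. Indeed, every effectively enumerable class of finite dimension $d$ has such a learner \citep{assos2023}, with $O(256^d)$ mistakes \citep{kozachinskiy2024}. We obtain decidability from the padding trick of \citet{craig1953}; halting certificates play this role in the original proof. What we add is the observation that these devices combine into a complete proof of the theorem. For a related gap between the VC dimension and its effective version, see \citet{kattermann2025}.

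\citet[Section~5.2]{hasrati2023} also state that an effectively enumerable class of finite dimension has a computable optimal learner exactly when its significant predictions extend computably to all realizable inputs. We give a short proof of the underlying computability theorem and of the necessity of this condition (Section~\ref{sec:sig}). Sufficiency cannot be proved, because it has a counterexample (Section~\ref{sec:counter}). Their other results are unaffected.

Sections~\ref{sec:background} and~\ref{sec:setup} fix notation and definitions. Section~\ref{sec:optimal} treats optimal learning, and Section~\ref{sec:anytime} anytime optimal learning. The proof of the main theorem lies entirely within Section~\ref{sec:main}.

\section{General Background}
\label{sec:background}

We recall the standard notions of online learning (Section~\ref{sec:online}) and computability (Section~\ref{sec:comp}).

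\subsection{Online Learning}
\label{sec:online}

The domain is $\N=\{0,1,2,\ldots\}$, and a \emph{class} is a nonempty set $\HH$ of \emph{hypotheses} $h:\N\to\Yb$. The hypothesis with \emph{support} $h^{-1}(1)=F$ is written $\chi_F$. A \emph{sample} is a finite sequence $S=((x_t,y_t))_{t=1}^T$ in $\N\times\Yb$. We write $S_t$ for its prefix of length $t$, $\varepsilon$ for the empty sample, and $\concat{S}{S'}$ for concatenation. The sample is \emph{realizable} if some $h\in\HH$ is \emph{consistent} with it, meaning that $h(x_t)=y_t$ for all $t$. Let $\HH^{(x,y)}=\{h\in\HH:h(x)=y\}$.

\begin{definition}[learners and mistake bounds]
A \emph{learner} $A$ maps each sample $S$ and point $x$ to a bit $A(S,x)$. Let $M_A(S)$ count the rounds $t$ with $A(S_{t-1},x_t)\neq y_t$, and let $M_A(\HH)$ be the supremum of $M_A(S)$ over realizable $S$. We call $A$ \emph{optimal} if no learner has a smaller value of $M_A(\HH)$.
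\end{definition}

\begin{definition}[Littlestone dimension]
Take a complete binary tree of depth $d$ with a point at each internal node, and label the two edges leaving each such node $0$ and $1$. Each of its $2^d$ root-to-leaf paths spells a sample. The tree is \emph{shattered} if all these samples are realizable, and $\Ldim(\HH)$ is the supremum of the depths of shattered trees.
\end{definition}

Two different paths give opposite labels to the point at which they split, so they are realized by different hypotheses.

\begin{theorem}[\citealp{littlestone1988}; see {\citealp[Chapter~21]{shalev2014}}]
\label{thm:littlestone}
For every class $\HH$, the minimum of $M_A(\HH)$ over all learners $A$ is $\Ldim(\HH)$.
\end{theorem}

\subsection{Computability}
\label{sec:comp}

Samples and finite sets are identified with their standard codes; the code of a finite set lists all its elements. Fix an effective numbering $A_0,A_1,\ldots$ of the two-place partial computable (p.c.) functions. We use two textbook facts \citep[see][]{soare2016}: each p.c.\ function has infinitely many indices, and each infinite recursively enumerable (r.e.) set has a computable listing without repetitions.

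\section{Setup and definitions}
\label{sec:setup}

All notions in this section are those of \citet{hasrati2023}. The main theorem involves only the first two definitions.

\begin{definition}[DR and RER classes]
A class is \emph{decidably representable (DR)} if its supports are finite and one can decide whether a given finite set is among them. It is \emph{recursively enumerably representable (RER)} if it consists of the functions computed by an r.e.\ set of programs.
\end{definition}

Every DR class is RER. In particular, its hypotheses are computable.

\begin{definition}[c-online learner]
A \emph{c-online learner} for $\HH$ is a p.c.\ function $A$ such that $A(S,x)$ halts with a value in $\Yb$ whenever $S$ is realizable and $x\in\N$. The class is \emph{optimally c-online learnable} if some c-online learner satisfies $M_A(\HH)=\Ldim(\HH)$.
\end{definition}

Values on other inputs do not affect $M_A(\HH)$, so we regard a c-online learner as a learner by replacing those values with $0$.

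\begin{definition}[significant input]
A pair $(S,x)$ with $S$ realizable is \emph{significant} if $A(S,x)$ is the same for all optimal learners $A$, computable or not. The case $S=\varepsilon$ goes back to \citet{frances1998}.
\end{definition}

\begin{definition}[anytime optimal learner]
For realizable $S$, let $M_A^S(\HH)$ be the supremum of $M_A(\concat{S}{S'})-M_A(S)$ over realizable extensions $\concat{S}{S'}$. A learner is \emph{anytime optimal (a-optimal)} if, for every realizable $S$, it minimizes $M_A^S(\HH)$ among all learners.
\end{definition}

\section{Optimal c-online learnability}
\label{sec:optimal}

We first prove the main theorem (Section~\ref{sec:main}) and its quantitative form (Section~\ref{sec:exp}). We then turn to the extension condition, showing that it is necessary (Section~\ref{sec:sig}) but not sufficient (Section~\ref{sec:counter}).

\subsection{Littlestone dimension two can cost three mistakes}
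\label{sec:main}

A c-online learner is obliged to answer only after realizable samples. We therefore add a hypothesis to the class after each of its answers, which obliges it to answer again.

\begin{theorem}[main theorem]
\label{thm:main}
There is a DR class $\HH$ with $\Ldim(\HH)\leq 2$ such that $M_A(\HH)\geq 3$ for every c-online learner $A$ for $\HH$. In particular, $\HH$ is not optimally c-online learnable.
\end{theorem}

\begin{proof}
For each $e$, present $A_e$ with the points $6e$, $6e+2$, $6e+4$ in turn, and contradict each prediction. That is, start with $S=\varepsilon$ and, at the current point $x$, append $(x,\,1-A_e(S,x))$ to $S$. If $A_e$ fails to return a bit, this play goes no further. Call each nonempty sample reached in some play a \emph{transcript}. Each $e$ yields at most three transcripts.

The set of transcripts is r.e., since all plays can be run in parallel. It is infinite, since infinitely many $A_e$ are constantly $0$. List it computably and without repetitions as $R_0,R_1,\ldots$, and put
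\[
F_s=\{x:(x,1)\text{ occurs in }R_s\}\cup\{2s+1\},
\qquad
\HH=\{\chi_{F_s}:s\in\N\}.
\]
The points of $R_s$ are distinct and even, so $\chi_{F_s}$ is consistent with $R_s$. Thus every transcript is realizable.

\smallskip
\emph{The class is DR.} Given a finite set, reject it unless it has exactly one odd element $2s+1$. If it does, compute $F_s$ and compare.

\smallskip
\emph{The dimension is at most two.} An odd point lies in one support. An even point is used in only one play, so it lies in at most three. But in a shattered tree of depth three, the four paths that label the root $1$ would require four supports containing the root.

\smallskip
\emph{Every c-online learner errs three times.} Let $A_e$ be a c-online learner for $\HH$. In each round of its play, the current sample is empty or a transcript. It is therefore realizable, and $A_e$ returns a bit. So all three rounds are completed, and they form a realizable sample on which every prediction of $A_e$ is wrong.
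\end{proof}

\begin{remark}
A noncomputable learner with two mistakes is easy to describe. Predict $0$ until the first mistake. At most three hypotheses remain, and their majority vote errs at most once before the target is identified.
\end{remark}

\subsection{An exponential gap}
\label{sec:exp}

The construction works with any number of rounds. For $d=2$, the class below is that of Theorem~\ref{thm:main}.

\begin{corollary}[exponential gap]
\label{cor:exp}
For every $d\geq 1$ there is a DR class $\HH_d$ with $\Ldim(\HH_d)=d$ such that $M_A(\HH_d)\geq 2^d-1$ for every c-online learner $A$ for $\HH_d$.
\end{corollary}

\begin{proof}
Let $n=2^d-1$, and repeat the construction with the $n$ points $2ne+2i$, $0\leq i<n$, reserved for $A_e$. As before, the class is DR and every c-online learner errs in all $n$ rounds of its play. Each point lies in at most $n<2^d$ supports, so no tree of depth $d+1$ is shattered.

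For the reverse inequality, let $A_e$ be constantly $0$. For $1\leq t\leq n$, its transcript of length $t$ gives a hypothesis that labels exactly the first $t$ of its $n$ points $1$. A hypothesis from any other play labels none of them $1$. These $2^d$ thresholds shatter the binary search tree of depth $d$ on those points.
\end{proof}

In view of the $O(256^d)$ upper bound of \citet{kozachinskiy2024}, the worst-case computable mistake bound over DR classes of dimension $d$ is thus $2^{\Theta(d)}$.

\subsection{Computing significant predictions}
\label{sec:sig}

Theorem~\ref{thm:main} makes no use of significant inputs. The computability theorem for them \citep[Section~5.2]{hasrati2023} also has a short proof, by a standard compactness argument that requires no description of these inputs.

\begin{theorem}[computability of significant predictions]
\label{thm:sig}
Let $\HH$ be RER with $\Ldim(\HH)=d<\infty$. There is a p.c.\ function $p_\HH$, defined exactly on the significant inputs, that agrees there with every optimal learner.
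\end{theorem}

\begin{proof}
Regard each value $A(S,x)$ as a Boolean variable. By Theorem~\ref{thm:littlestone}, the optimal learners are the solutions of the satisfiable system
\[
M_A(R)\leq d\qquad\text{for all realizable samples }R.
\]
Each constraint involves finitely many variables, and the constraints can be enumerated because $\HH$ is RER. On input $(S,x)$, enumerate them until those listed so far imply $A(S,x)=r$ for some bit $r$, and output $r$. Each such implication is tested by a finite truth table.

If the search outputs $r$, then every optimal learner predicts $r$. Moreover $S$ is realizable, since otherwise the variable $A(S,x)$ occurs in no constraint. Conversely, if every optimal learner predicts $r$, then the system together with $A(S,x)=1-r$ is unsatisfiable. By propositional compactness a finite part of it is already unsatisfiable, so the search halts.
\end{proof}

\begin{corollary}[a necessary condition]
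\label{cor:necessary}
If such a class is optimally c-online learnable, then $p_\HH$ has a p.c.\ extension that returns a bit on every $(S,x)$ with $S$ realizable.
\end{corollary}

\begin{proof}
Any optimal c-online learner is such an extension.
\end{proof}

\subsection{The extension condition is not sufficient}
\label{sec:counter}

The characterization in \citet[Section~5.2]{hasrati2023} also asserts the converse of Corollary~\ref{cor:necessary}. However, a learner can make every significant prediction correctly and still fail to be optimal. In the following example there are no significant predictions to make.

\begin{proposition}[failure of the converse]
\label{prop:counter}
There is an RER class $\GG$ of finite Littlestone dimension that has no significant inputs and is not optimally c-online learnable. Thus $p_\GG$ is nowhere defined, and the constant $0$ is a total computable extension of it.\footnote{The particular machine used by Hasrati and Ben-David also halts nowhere on this class. It begins by searching for a tree of depth $\Ldim(\GG)$ shattered by $\GG^{(x_1,0)}$ or $\GG^{(x_1,1)}$, and the proof shows that there is none.}
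\end{proposition}

\begin{proof}
Let $\GG=\HH_4\cup\{1-h:h\in\HH_4\}$, which is RER, and let $D=\Ldim(\GG)$. One can learn $\GG$ by following an optimal learner for $\HH_4$ until its fifth mistake, and then starting an optimal learner for the complements. Hence $D\leq 9$. A c-online learner for $\GG$ is also one for $\HH_4$, so its mistake bound is at least $15$ and it is not optimal.

For each $x$, complementation exchanges $\GG^{(x,0)}$ and $\GG^{(x,1)}$, so the two have the same dimension. This dimension is at most $D-1$, for otherwise two trees of depth $D$ placed below the root $x$ would give a shattered tree of depth $D+1$. Let $B$ be a learner that, after its first example $(x_1,y_1)$, starts an optimal learner for $\GG^{(x_1,y_1)}$. It errs at most $D-1$ times after the first round, so it is optimal whatever its first predictions are. Hence no input $(\varepsilon,x)$ is significant.

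Now fix an input $(S,x)$ where $S$ begins with $(x_1,y_1)$. Set $B(\varepsilon,x_1)=y_1$, and overwrite $B(S,x)$ with either bit. On realizable samples beginning with $(x_1,y_1)$, the first prediction is correct and the overwritten value adds at most one mistake. On all other samples that value is never used. Both choices therefore give optimal learners, and $(S,x)$ is not significant.
\end{proof}

\begin{remark}
Hasrati and Ben-David use the converse only for infinite classes of dimension one. There they show that every input with a realizable sample is significant, so $p_\HH$ is itself an optimal c-online learner and their conclusion stands. That result also shows that, for infinite classes, the dimension in Theorem~\ref{thm:main} cannot be lowered.
\end{remark}

\section{Anytime optimal c-online learnability}
\label{sec:anytime}

\citet[Section~4.2 and Appendix~C]{hasrati2023} separate optimal from a-optimal computable learning with two further constructions, one RER and one DR. Both separations follow by adding four points to the class of Theorem~\ref{thm:main}.

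\begin{corollary}[optimal versus a-optimal learning]
Some DR class of finite Littlestone dimension has an optimal c-online learner but no a-optimal one.
\end{corollary}

\begin{proof}
Let $\HH$ and $F_s$ be as in Theorem~\ref{thm:main}. For a set or a sample, write $+4$ for the operation of adding $4$ to each of its points. Consider the DR class
\[
\KK=\{\chi_F:F\subseteq\{0,1,2,3\}\}\cup\{\chi_{F_s+4}:s\in\N\}.
\]
The first part gives $\Ldim(\KK)\geq 4$. Every support has at most four elements, so predicting $1$ exactly on the points already seen with label $1$ makes at most four mistakes. This computable learner is therefore optimal.

Let $Z=((0,0),(1,0),(2,0),(3,0))$. The hypotheses consistent with $Z$ are $\chi_\emptyset$ and the $\chi_{F_s+4}$. Each point lies in at most three of their supports, so they form a class of dimension at most two, and some learner errs at most twice after $Z$. If $A$ were an a-optimal c-online learner for $\KK$, then
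\[
(S,x)\mapsto A\bigl(\concat{Z}{(S+4)},\,x+4\bigr)
\]
would be a c-online learner for $\HH$ with at most two mistakes. This contradicts Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion and Future Work}

The Littlestone dimension fails to give the computable mistake bound for an elementary reason. One new hypothesis suffices to force one more mistake from a given program, while $n$ hypotheses have dimension at most $\log_2 n$. Running this argument against all programs on disjoint sets of points proves the theorem of Hasrati and Ben-David, with an exponential gap.

Two questions remain. The first is the base of the exponential, which lies between $2$ and $256$ by the bounds above. The second, reopened by Proposition~\ref{prop:counter}, is to find an informative necessary and sufficient condition for optimal c-online learnability.

\end{document}
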